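# Directional Matrix Empirical Bernstein Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix empirical Bernstein inequalities reduce the sample variance $\widehat V$ to its norm, so every direction receives the error bar of the noisiest one. We show that for independent data this reduction is unnecessary. Simultaneously for all unit vectors $u$, the error of the sample mean along $u$ obeys an empirical Bernstein bound with variance $u^\top\widehat Vu$. The leading constant and the logarithm are exactly those of the matrix Bernstein inequality, and the remainder is $O(\log(d/\alpha)/n)$. The proof uses a new trace inequality, which allows the tuning parameter of the matrix Chernoff method to be chosen after seeing the data. The same inequality extends the recently proved Wang–Zhao conjecture to matrices, up to a universal constant.

## 1 Introduction

We ask whether the mean of independent bounded random matrices can be estimated in all directions at once, with error bars that adapt to the variance of each direction.

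### 1.1 Background: Matrix Empirical Bernstein Inequalities

Let $X_1,\dots,X_n$ be independent symmetric $d\times d$ matrices with eigenvalues in $[0,1]$, mean $M$ and variance $V=\mathbb E(X_i-M)^2$. Write
$$\overline X=\frac1n\sum_iX_i,\qquad \widehat V=\frac1n\sum_i(X_i-\overline X)^2,\qquad \ell=\log(2d/\alpha).$$
The matrix Bennett–Bernstein inequality (Tropp, 2012) gives, with probability at least $1-\alpha$,
$$\|\overline X-M\|\le\sqrt{\frac{2\ell\|V\|}{n}}+\frac{\ell}{3n}.\tag{1}$$
Wang and Ramdas (2025) proved two empirical Bernstein (EB) inequalities that do not require knowledge of $V$. They call them *sharp*, because the radius multiplied by $\sqrt n$ has the same limit as in (1).

All these confidence sets are spectral balls. For diagonal matrices this is wasteful: $d$ scalar inequalities pay the same $\ell$ and give each coordinate its own variance. Does that improvement survive noncommutativity?

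The first guess is $\overline X-M\preceq(2\ell\widehat V/n)^{1/2}$ plus a lower-order term. This is false, and the constant would have to grow at least like $d^{1/4}$ (Proposition 5.2). We therefore move the square root outside the quadratic form, and ask whether
$$|u^\top(\overline X-M)u|\le\sqrt{\frac{2\ell\,u^\top\widehat Vu}{n}}+O\Big(\frac\ell n\Big)\qquad\text{for all unit vectors }u.\tag{2}$$

To see the obstacle, put $S=\sum_i(X_i-M)$ and $Q=\sum_i(X_i-M)^2$. For each fixed $\gamma\in(0,1)$, the supermartingale of Wang and Ramdas (2025, Theorem 4.2) shows that with probability at least $1-\alpha$,
$$\gamma S-\psi_{\rm E}(\gamma)Q\preceq\log(d/\alpha)I,\qquad\text{where }\psi_{\rm E}(\gamma)=-\log(1-\gamma)-\gamma .$$
The best $\gamma$ for direction $u$ depends on $u^\top Qu$, so no single $\gamma$ serves all directions, even when $V$ is known. A union bound over $\gamma$, as in Howard et al. (2021), adds a term of order $\log\log n$ to $\ell$ and loses sharpness. For martingales, an unbounded penalty is unavoidable.

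### 1.2 Our Contributions: Directional Inequalities

We show that independence removes the penalty. First, $\gamma$ may be chosen in hindsight.

**Proposition 1.1** (Theorem 3.3, shortened). *Let $Y_1,\dots,Y_n\succeq-I$ be independent symmetric matrices with mean zero. For every $t$,*
$$\mathbb P\Big(\exists\gamma\in[0,1):\ \lambda_{\max}\Big(\sum_i\log(I+\gamma Y_i)\Big)\ge t\Big)\le16\,d\,e^{-t}.$$

Second, for bounded matrices the constant 16 can be removed from the leading term. This answers question (2).

**Proposition 1.2** (Corollary 4.3, shortened). *Let $\alpha\le0.05$ and $n>2\ell$. With probability at least $1-\alpha$, every unit vector $u$ satisfies*
$$|u^\top(\overline X-M)u|\le\sqrt{\frac{2\ell\,u^\top\widehat Vu}{n}}+\frac{2\ell+10}{n-\sqrt{2\ell n}}.$$

For $d=1$, Proposition 1.1 holds with constant 1. This was conjectured by Wang and Zhao (2003) and Gaffke (2005), and proved by Ming et al. (2026). That proof rests on monotonicity in each observation and on the total order of the real line, which matrices lack.

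Like Ming et al., we use independence by leaving out one observation at a time. We also borrow the idea of bounding the derivative of a trace function by a mean value inequality from Mackey et al. (2014). The new ingredient is Lemma 3.1, a trace inequality for $\log\det(I+e^H)$ with a quantitative gain. Other related work is discussed in Section 5.

## 2 Preliminaries

**Notation.** All matrices are real, symmetric and $d\times d$. The eigenvalues are $\lambda_1\ge\dots\ge\lambda_d$, the Loewner order is $\preceq$, and the spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The letter $u$ always denotes a unit vector, and $A-s$ means $A-sI$.

**Trace functions.** Scalar functions act on matrices through their eigenvalues, so an inequality between functions of one variable transfers to the Loewner order. If $h$ is convex or nondecreasing, then so is $A\mapsto\operatorname{tr}h(A)$ (Carlen, 2010, Theorem 2.10).

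For $h\in C^1$, let $h[a,b]=(h(a)-h(b))/(a-b)$, with $h[a,a]=h'(a)$. Along a smooth path $A_r$, in an eigenbasis of $A_r$ with eigenvalues $a_j$,
$$\Big(\frac d{dr}h(A_r)\Big)_{jk}=h[a_j,a_k](\dot A_r)_{jk},\qquad \frac d{dr}\operatorname{tr}h(A_r)=\operatorname{tr}[h'(A_r)\dot A_r]\tag{3}$$
(Bhatia, 1997, Theorem V.3.3).

**The log-wealth path.** Throughout, $Y_1,\dots,Y_n$ are independent and integrable, with $Y_i\succeq-I$ and $\mathbb EY_i\preceq0$. For $\gamma\in[0,1)$, set
$$S=\sum_iY_i,\quad Q=\sum_iY_i^2,\quad H_\gamma=\sum_i\log(I+\gamma Y_i),\quad T_{i,\gamma}=Y_i(I+\gamma Y_i)^{-1}.$$
Then $H'_\gamma=\sum_iT_{i,\gamma}$ and $H''_\gamma=-\sum_iT_{i,\gamma}^2$. The inequality $\log(1+\gamma y)\ge\gamma y-\psi_{\rm E}(\gamma)y^2$ for $y\ge-1$ (Fan et al., 2015) gives
$$H_\gamma\succeq\gamma S-\psi_{\rm E}(\gamma)Q\succeq\gamma S-\frac{\gamma^2}{2(1-\gamma)}Q.\tag{4}$$

**The logistic potential.** Let $f(y)=\log(1+e^y)$ and $\phi(y)=f'(y)=1/(1+e^{-y})$. Given a level $s>0$, define
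$$g(y)=\big(\phi(y-s)^2-\phi(-s)^2\big)_+,\qquad G(y)=\int_{-\infty}^yg .$$
Both functions are nondecreasing and vanish on $(-\infty,0]$, and $G$ is convex. Since $(f-\phi)'=\phi^2$ and $\phi(y)\le e^y$,
$$G(s+b)\ge f(b)-\phi(b)-\big(\tfrac12+s+b\big)e^{-2s}\qquad(b\ge0).\tag{5}$$

## 3 First Inequality: Tuning in Hindsight

The usual potential $\operatorname{tr}e^{H_\gamma}$ has constant expectation for centered commuting matrices, so its expectation says nothing about how the path moves. We use $\operatorname{tr}f(H_\gamma-s)$ instead. Its expectation drops when eigenvalues approach or exceed $s$, and the total drop over all $\gamma$ is at most $de^{-s}$.

The rate of the drop is described by the nonnegative function
$$\theta_\gamma(y)=\frac{2y\,(v^3-1)}{3v\,(v^3+2)},\qquad v=1+\gamma y .$$
For small $\gamma y$ it is close to $\frac23\gamma y^2$. The following deterministic lemma is proved in Appendix A.2.

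**Lemma 3.1** (Trace inequality). *Let $B$ be symmetric, $Y\succeq-I$ and $\gamma\in[0,1)$. Put $A=B+\log(I+\gamma Y)$. Then*
$$\operatorname{tr}\big[Y(I+\gamma Y)^{-1}\phi(A)\big]+\operatorname{tr}\big[\theta_\gamma(Y)\phi(A)^2\big]\le\operatorname{tr}[Y\phi(B)].$$

The second term involves $A$ rather than $B$. The gains from different observations can therefore be added at the same matrix. Put $\Theta_\gamma=\sum_i\theta_\gamma(Y_i)\succeq0$.

**Proposition 3.2.** *For $s>0$ and $\gamma_0\in(0,1)$, the nonnegative random variable*
$$\mathcal E=\frac12\operatorname{tr}G(H_{\gamma_0})+\int_0^{\gamma_0}\operatorname{tr}[\Theta_\gamma\,g(H_\gamma)]\,d\gamma$$
*satisfies*
$$\mathbb E\,\mathcal E\le e^{-s}\operatorname{tr}\big(I-\exp\mathbb EH_{\gamma_0}\big)\le de^{-s}.$$

*Proof.* Let $H^{(i)}_\gamma=H_\gamma-\log(I+\gamma Y_i)$. By (3), Lemma 3.1 and $g(y)\le\phi(y-s)^2$,
$$\frac d{d\gamma}\operatorname{tr}f(H_\gamma-s)+\operatorname{tr}[\Theta_\gamma g(H_\gamma)]\le\sum_i\operatorname{tr}\big[Y_i\,\phi(H_\gamma^{(i)}-s)\big].$$
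The matrix $\phi(H^{(i)}_\gamma-s)$ is bounded, positive semidefinite and independent of $Y_i$. So the right side has nonpositive expectation. Integrating over $[0,\gamma_0]$ gives
$$\mathbb E\,\mathcal E\le d\,f(-s)-\mathbb E\operatorname{tr}\hat f(H_{\gamma_0}),\qquad \hat f(y)=f(y-s)-\tfrac12G(y).$$
Here $H_{\gamma_0}$ is integrable and $\mathbb EH_{\gamma_0}\preceq0$, because $n\log(1-\gamma_0)I\preceq H_{\gamma_0}\preceq\gamma_0S$.

The function $\hat f$ is convex, since $p\mapsto p-\frac12(p^2-\phi(-s)^2)_+$ increases on $[0,1]$. Jensen's inequality therefore gives
$$\mathbb E\operatorname{tr}\hat f(H_{\gamma_0})\ge\operatorname{tr}\hat f(\mathbb EH_{\gamma_0})=\operatorname{tr}f(\mathbb EH_{\gamma_0}-s).$$
Finally, for $y\le0$ we have $f(-s)-f(y-s)=\int_y^0\phi(z-s)\,dz\le e^{-s}(1-e^y)$. ∎

Independence is used only in this proof, and the condition $\mathbb E[Y_i\mid Y_j,\ j\ne i]\preceq0$ would suffice. It remains to show that a high peak of the path, wherever it occurs, forces $\mathcal E$ to be large.

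**Theorem 3.3** (Tuning in hindsight). *For all $t\in\mathbb R$ and $1\le k\le d$,*
$$\mathbb P\big(\exists\gamma\in[0,1):\ \lambda_k(H_\gamma)\ge t\big)\le\frac{16\,d}{k}\,e^{-t}.$$

*Proof.* We may assume $t\ge\log16$. Take $s=t-\log2$ and fix $\gamma_0<1$. Put
$$\Psi(\gamma)=\operatorname{tr}G(H_\gamma),\qquad\rho(\gamma)=\sum_i\operatorname{tr}[T_{i,\gamma}^2\,g(H_\gamma)]\ge0.$$
Convexity gives $\Psi(\gamma\pm\varepsilon)\ge\Psi(\gamma)+\operatorname{tr}[g(H_\gamma)(H_{\gamma\pm\varepsilon}-H_\gamma)]$. Hence
$$\liminf_{\varepsilon\to0}\frac{\Psi(\gamma+\varepsilon)+\Psi(\gamma-\varepsilon)-2\Psi(\gamma)}{\varepsilon^2}\ge-\rho(\gamma).$$
The function
$$U(\gamma)=\int_0^{\gamma_0}(\gamma\wedge r)\Big(1-\frac{\gamma\vee r}{\gamma_0}\Big)\rho(r)\,dr$$
satisfies $U''=-\rho$ and $U(0)=U(\gamma_0)=0$. So $\Psi-U$ is continuous with nonnegative lower second symmetric derivative, and is therefore convex.

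The kernel in $U$ is at most $r(1-r)$, and $\Psi(0)=0$. By Lemma A.2(i),
$$\max_{\gamma\le\gamma_0}\Psi(\gamma)\le\Psi(\gamma_0)+\int_0^{\gamma_0}r(1-r)\rho(r)\,dr\le3\mathcal E .$$
By (5), $G(t)\ge\log3-\frac23-(2+4t)e^{-2t}\ge\frac38$. Thus $\lambda_k(H_\gamma)\ge t$ for some $\gamma\le\gamma_0$ forces $\mathcal E\ge k/8$. Since $\mathbb E\,\mathcal E\le2de^{-t}$, Markov's inequality gives the bound on $[0,\gamma_0]$. Now let $\gamma_0\uparrow1$. ∎

The theorem requires no upper bound on the $Y_i$ and no second moment.

## 4 Second Inequality: A Sharp Bound in Every Direction

Combining Theorem 3.3 with (4) and optimizing $\gamma$ for each $u$ already gives a directional inequality, but with $\log(16d/\alpha)$ in the leading term. To reach sharpness we use the width of a peak as well as its height.

Let $m(\gamma)=\lambda_1(H_\gamma)/\gamma$, with $m(0)=\lambda_1(S)$. This function is continuous and nonincreasing. For $\mu\le m(0)$, define
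$$\Gamma(\mu)=\max\{\gamma\in[0,\gamma_0]:m(\gamma)\ge\mu\},\qquad\text{and put}\quad\kappa(\gamma)=\frac{4\gamma}{3(1+3\gamma)}.$$

**Lemma 4.1.** *If $\|Y_i\|\le1$ for all $i$ and $\gamma_0\ge3/5$, then*
$$\mathcal E\ge\int_{-\infty}^{m(0)}\kappa(\Gamma(\mu))\,g(\mu\Gamma(\mu))\,d\mu .$$

The proof is in Appendix A.3. The right side involves no eigenvectors, and it increases with the function $m$. We may therefore bound it from below using a single direction, however the top eigenvector of $H_\gamma$ rotates with $\gamma$.

**Theorem 4.2** (Directional self-normalized inequality). *Suppose $\|Y_i\|\le1$. Let $x\ge2.7$ and $1\le\beta\le x/2.7$.*

*(a) We have*
$$\mathbb P\Big(\exists u:\ u^\top Su>x\sqrt{u^\top Qu}+\frac{x^2}2+10\beta\Big)\le\frac d\beta\,e^{-x^2/2}.$$

*(b) If $\mathbb EY_i=0$ for all $i$, let $d_*=\operatorname{tr}\big(I-\exp(-\tfrac13\mathbb EQ)\big)$. Then*
$$\mathbb P\Big(\exists u:\ u^\top Su>x\sqrt{u^\top Qu}+x^2+10\beta\Big)\le\frac{d_*}\beta\,e^{-x^2/2}.$$

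*Proof sketch.* Take $s=x^2/2$. A direction violating the bound gives, through (4), an explicit lower bound on $m$. If its variance is large, $m$ stays near $s/\gamma$ or above it over a long range of values, and Lemma 4.1 gives $\mathcal E\ge x/2.7$. If its variance is small, the term $10\beta$ pushes the peak well above $s$, and $\mathcal E\ge\beta$. Proposition 3.2 and Markov's inequality finish the argument. The full proof is in Appendix A.4. ∎

Part (b) does not involve the ambient dimension. Up to constants, $d_*$ equals $\sum_j\min\{1,\lambda_j(\mathbb EQ)\}$. Part (a) with $\beta=1$ gives our main statistical result.

**Corollary 4.3** (Directional matrix empirical Bernstein inequality). *Let $X_1,\dots,X_n$ be independent, with eigenvalues in $[0,1]$ and common mean $M$. Suppose $\ell=\log(2d/\alpha)\ge\log40$ and $n>2\ell$. With probability at least $1-\alpha$, every unit vector $u$ satisfies*
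$$|u^\top(\overline X-M)u|\le D_n(u):=\sqrt{\frac{2\ell\,u^\top\widehat Vu}n}+r_n,\qquad r_n=\frac{(1+2\|\widehat V\|^{1/2})\,\ell+10}{n-\sqrt{2\ell n}}.$$
*If the $X_i$ are i.i.d. with variance $V$, then almost surely $\sqrt n\,D_n(u)\to\sqrt{2\ell\,u^\top Vu}$ uniformly in $u$.*

*Proof.* Put $\Delta=\overline X-M$, $\varepsilon=\sqrt{2\ell/n}$ and $b=(\ell+10)/n$. Apply Theorem 4.2(a) to $Y_i=\pm(X_i-M)$, with $x=\sqrt{2\ell}>2.7$ and $\beta=1$. Since $Q/n=\widehat V+\Delta^2$, with probability at least $1-\alpha$,
$$|u^\top\Delta u|\le\varepsilon\sqrt{u^\top\widehat Vu}+\varepsilon\|\Delta\|+b\qquad\text{for all }u.$$
Maximizing over $u$ gives $\|\Delta\|\le(\varepsilon\|\widehat V\|^{1/2}+b)/(1-\varepsilon)$. Therefore
$$\varepsilon\|\Delta\|+b\le\frac{\varepsilon^2\|\widehat V\|^{1/2}+b}{1-\varepsilon}=r_n.$$
The limit follows from the strong law of large numbers. ∎

Proposition 1.2 follows because $\widehat V\preceq\overline X-\overline X^2\preceq I/4$. No common variance is assumed. The confidence set for $M$ is convex, and can also be written as
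$$\pm(\overline X-M)\preceq\sqrt{\frac{\ell}{2n}}\,\big(\tau I+\widehat V/\tau\big)+r_nI\qquad\text{for all }\tau>0.$$

One can go below the Bernstein constant by taking $\beta=x/2.7$. The tail bound becomes $2.7\,d\,e^{-x^2/2}/x$, which contains the "missing factor" $1/x$ known for scalar sums (Talagrand, 1995). Let $x$ solve $5.4\,d\,e^{-x^2/2}/x=\alpha$. Then $2.7<x<\sqrt{2\ell}$, and the proof above applies with $\varepsilon=x/\sqrt n$ and $b=(x^2/2+4x)/n$.

## 5 Comparisons

### 5.1 Spectral-Norm and Direction-Dependent Bounds

Maximizing over $u$ in Corollary 4.3 gives a sharp spectral-norm inequality with remainder $O(\ell/n)$. The plug-in inequality of Wang and Ramdas (2025, Theorem 3.1) uses a paired variance estimator and has remainder of order $\sqrt{\ell\log(nd/\alpha)}/n$. Their version for the classical sample variance has a worst-case remainder of order $n^{-3/4}$, up to logarithms. The inequality of Kroshnin and Suvorikova (2024, Corollary 3.5) has $\log(3d/\alpha)$ in its leading term.

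The second inequality of Wang and Ramdas, and that of Chugg and Ramdas (2025), allow martingale dependence and optional stopping, which ours does not. Martinez-Taboada and Ramdas (2026) replace $d$ asymptotically by $\operatorname{tr}V/\|V\|$. Their bound, or the second one of Wang and Ramdas, can be tighter than ours in the noisiest direction. All these results use one radius for every direction. For fixed $d$ and $\alpha$, our limiting width is smaller by an arbitrarily large factor as $u^\top Vu/\|V\|\to0$.

Direction-dependent accuracy was studied for vector means by Lugosi and Mendelson (2024), and for covariances by Abdalla and Mendelson (2024). They construct special estimators under moment assumptions and bound the error by population quantities, up to constants. Corollary 4.3 concerns the sample mean, and its error bars are observable.

**Example 5.1** (Inference after principal component analysis). Let $z_1,\dots,z_n$ be i.i.d. vectors in the unit ball of $\mathbb R^d$. Take $X_i=z_iz_i^\top$, with mean $\Sigma$ and sample mean $\widehat\Sigma$. Then $\widehat V\preceq\widehat\Sigma$, and Corollary 4.3 applies to directions chosen from the data. With probability at least $1-\alpha$, every eigenpair $(\hat\lambda_k,\hat u_k)$ of $\widehat\Sigma$ satisfies
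$$|\hat u_k^\top\Sigma\hat u_k-\hat\lambda_k|\le\sqrt{2\ell\hat\lambda_k/n}+r_n .$$
Each fitted component thus gets an interval on its own scale, without sample splitting or an eigengap. Here $\operatorname{tr}\mathbb EQ\le n$, so Theorem 4.2(b) allows $d$ to be replaced by $n/3$. The cost is one more $\ell$ in the numerator of $r_n$.

### 5.2 What Cannot Be Improved

The following is proved in Appendix A.5, with $\Phi$ denoting the standard normal distribution function.

**Proposition 5.2.** *Let $K>0$, $r\ge0$ and $\alpha<1/2$.*

*(a) Suppose $\mathbb P(\exists u:u^\top Su>K\sqrt{u^\top Qu}+r)\le\alpha$ for all $n$ and all independent centered $Y_i$ with $\|Y_i\|\le1$. Then $1-\Phi(K)^d\le\alpha$ and $r\ge\log(d/\alpha)-\log2$.*

*(b) For each $d\ge2$ there are i.i.d. $X_i$ with eigenvalues in $[0,1]$ such that, whenever $\delta_n=o_{\mathbb P}(n^{-1/2})$,*
$$\mathbb P\big(\overline X-M\preceq K(\widehat V/n)^{1/2}+\delta_nI\big)\to\mathbb P\big(\chi^2_{d-1}\le K^2\sqrt{d-1}\big).$$

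*(c) There are scalar martingale differences with $|Y_i|\le1$ for which $\mathbb P(S>K\sqrt Q+r)\to1$.*

By (a), the remainder $\log(d/\alpha)+10$ obtained with $\beta=1$ is optimal up to an additive constant. Part (a) and the choice $\beta=x/2.7$ together identify the best leading coefficient:
$$K^2=2\log(d/\alpha)-\log\log(d/\alpha)+O(1)\qquad\text{as }d/\alpha\to\infty.$$
By (b), a bound in terms of $\widehat V^{1/2}$ needs $K\ge(1-o(1))d^{1/4}$. By (c), independence cannot be weakened to general martingale dependence.

### 5.3 Numerical Illustration

The table evaluates $D_n(u)$ divided by the oracle radius in (1). We take $d=100$, $\alpha=0.05$, $\widehat V=V$ and $\|V\|=1/16$. The entries are values of the formulas, not simulations.

| $n$ | $u^\top Vu=1/16$ | $u^\top Vu=1/1600$ |
|---|---|---|
| $10^3$ | 1.66 | 0.83 |
| $10^4$ | 1.20 | 0.32 |
| $10^5$ | 1.06 | 0.17 |
| $10^6$ | 1.02 | 0.12 |
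| $\infty$ | 1 | 0.10 |

## 6 Summary

For independent bounded matrices, every direction can be given its own empirical variance at no first-order cost over the matrix Bernstein inequality. The reason is that one random variable, with mean at most $de^{-s}$, controls the log-wealth path at all values of its tuning parameter. The analogous statements fail for the matrix square root and for martingales.

We do not claim that the constants 16, 10 and 2.7 are optimal. In particular, we do not know whether Theorem 3.3 holds with constant 1, as it does for scalars.

## References

- P. Abdalla and S. Mendelson (2024). Covariance estimation with direction dependence accuracy. arXiv:2402.08288.
- R. Bhatia (1997). *Matrix Analysis*. Springer.
- E. Carlen (2010). Trace inequalities and quantum entropy: an introductory course. *Contemp. Math.* 529.
- B. Chugg and A. Ramdas (2025). Closed-form empirical Bernstein confidence sequences for scalars and matrices. arXiv:2512.21300.
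- X. Fan, I. Grama and Q. Liu (2015). Exponential inequalities for martingales with applications. *Electron. J. Probab.* 20.
- N. Gaffke (2005). Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. *Math. Methods Statist.* 14.
- S. R. Howard, A. Ramdas, J. McAuliffe and J. Sekhon (2021). Time-uniform, nonparametric, nonasymptotic confidence sequences. *Ann. Statist.* 49.
- A. Kroshnin and A. Suvorikova (2024). Bernstein-type and Bennett-type inequalities for unbounded matrix martingales. arXiv:2411.07878.
- G. Lugosi and S. Mendelson (2024). Multivariate mean estimation with direction-dependent accuracy. *J. Eur. Math. Soc.* 26.
- L. Mackey, M. I. Jordan, R. Y. Chen, B. Farrell and J. A. Tropp (2014). Matrix concentration inequalities via the method of exchangeable pairs. *Ann. Probab.* 42.
- D. Martinez-Taboada and A. Ramdas (2026). Intrinsic-dimension empirical Bernstein inequalities for bounded self-adjoint operators. arXiv:2605.15278.
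- J. Ming, A. Ramdas, Y. Shen, R. Wang and I. Waudby-Smith (2026). Combining e-values using demi-supermartingales. arXiv:2603.10329.
- M. Talagrand (1995). The missing factor in Hoeffding's inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* 31.
- J. A. Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- H. Wang and A. Ramdas (2025). Sharp matrix empirical Bernstein inequalities. *NeurIPS*. arXiv:2411.09516.
- W. Wang and L. H. Zhao (2003). Nonparametric tests for the mean of a non-negative population. *J. Statist. Plann. Inference* 110.

## A Additional Proofs

### A.1 Technical Lemmas

**Lemma A.1.** *For all real $a$ and $b$,*
$$\frac{\phi(a)+\phi(b)}2-\phi[a,b]\ge\frac{\phi(a)^2+\phi(b)^2+\phi[a,b]^2}3 .$$

*Proof.* By continuity we may assume $a\ne b$. Put
$$\delta=\frac{a-b}2,\quad w=e^{(a+b)/2},\quad C=\cosh\delta,\quad h=\frac{\sinh\delta}\delta,\quad p=C-h,\quad P=w+\frac1w+2C.$$
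Then $0\le p\le C$, and
$$\phi(a)=\frac{w+e^\delta}P,\qquad\phi(b)=\frac{w+e^{-\delta}}P,\qquad\phi[a,b]=\frac hP.$$
The left side minus the right side, multiplied by $3P^2$, equals
$$3(w+p)P-(2w^2+4wC+4C^2-2+h^2)=w^2+(2C+3p)w+\frac{3p}w+N,$$
where $N=5+2C^2-6hC-h^2$. We have $(2C+3p)w+3p/w\ge p(5w+3/w)\ge7p$, so it suffices to show $N+7p\ge0$.

Use $2C^2=1+\cosh2\delta$, $hC=\sinh(2\delta)/(2\delta)$ and $h^2=(\cosh2\delta-1)/(2\delta^2)$ to expand
$$N+7p=\sum_{k\ge1}\Big[4^k\Big(2k-5-\frac1{k+1}\Big)+14k\Big]\frac{\delta^{2k}}{(2k+1)!}.$$
The bracket equals $0$ for $k=1$, equals $20/3$ for $k=2$, and is positive for $k\ge3$. ∎

**Lemma A.2.** *Let $\gamma\in[0,1)$, $y\ge-1$ and $v=1+\gamma y$. Put $R=\log v-(v-1)/v\ge0$.*

*(i) We have $\theta_\gamma(y)\ge\frac13\gamma(1-\gamma)(y/v)^2$.*

*(ii) If $y\le1$, then $\gamma\theta_\gamma(y)\ge\frac4{3(1+3\gamma)}R$.*

*Proof.* Write
$$\theta_\gamma(y)=\frac{2\gamma y^2}{3v}\chi(v),\qquad\chi(v)=\frac{v^2+v+1}{v^3+2}.$$
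Cross-multiplying shows that $\chi(v)\ge1/v$ for $v\ge1$, and $\chi(v)\ge(1+v)/2$ for $v\le1$. Since $v\ge1-\gamma$, in both cases $v\chi(v)\ge(1-\gamma)/2$. This proves (i).

For (ii), first let $v\ge1$. The bound $\log v\le(v-1/v)/2$ gives $R\le(v-1)^2/(2v)$. As $v\le1+\gamma$,
$$\gamma\theta_\gamma(y)\ge\frac{4R}{3v}\ge\frac{4R}{3(1+\gamma)}.$$
Now let $v\le1$. The bound $\log v\le2(v-1)/(v+1)$ gives $R\le(v-1)^2/(v(1+v))$. So
$$\gamma\theta_\gamma(y)\ge\frac{(1+v)^2}3R\ge\frac{(2-\gamma)^2}3R.$$
Finally, $(1+3\gamma)(2-\gamma)^2=4+\gamma(1-\gamma)(8-3\gamma)\ge4$. ∎

### A.2 Proof of Lemma 3.1

For $r\in[0,\gamma]$, let
$$A_r=B+\log(I+rY),\qquad T=Y(I+rY)^{-1},\qquad F=\phi(A_r),\qquad\theta=\theta_r(Y).$$
Then $\dot A_r=T$ and $\dot T=-T^2$. Work in an eigenbasis of $A_r$, with eigenvalues $a_j$. By (3) and Lemma A.1,
$$\begin{aligned}\frac d{dr}\operatorname{tr}[TF]&=-\sum_{j,k}T_{jk}^2\Big(\frac{\phi(a_j)+\phi(a_k)}2-\phi[a_j,a_k]\Big)\\&\le-\frac23\operatorname{tr}[T^2F^2]-\frac13\|\dot F\|_F^2 .\end{aligned}$$
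The Cauchy–Schwarz inequality gives $2\operatorname{tr}[\theta F\dot F]\le3\|\theta F\|_F^2+\frac13\|\dot F\|_F^2$. Hence
$$\frac d{dr}\operatorname{tr}[\theta F^2]=\operatorname{tr}[\dot\theta F^2]+2\operatorname{tr}[\theta F\dot F]\le\operatorname{tr}[(\dot\theta+3\theta^2)F^2]+\frac13\|\dot F\|_F^2 .$$

The function $\theta_r$ solves the Riccati equation $\dot\theta+3\theta^2=\frac23T^2$. Indeed, for a scalar $y$ put $v=1+ry$ and $z=v^3+2$. Then $\theta_r(y)=(y/v)\,\omega$ with $\omega=\frac23-\frac2z$, and
$$\partial_r\theta_r(y)+3\theta_r(y)^2=\frac{y^2}{v^2}\Big(-\omega+\frac{6(z-2)}{z^2}+3\omega^2\Big)=\frac23\,\frac{y^2}{v^2}.$$
Adding the two derivative bounds shows that $\operatorname{tr}[TF]+\operatorname{tr}[\theta F^2]$ is nonincreasing in $r$. At $r=0$ it equals $\operatorname{tr}[Y\phi(B)]$. ∎

### A.3 Proof of Lemma 4.1

Let $R_\gamma=H_\gamma-\gamma H_\gamma'$. By Lemma A.2, $R_\gamma\succeq0$ and $\Theta_\gamma\succeq\kappa(\gamma)R_\gamma/\gamma^2$. The path $H_\gamma/\gamma$ extends smoothly to $\gamma=0$ and has derivative $-R_\gamma/\gamma^2$. So $m$ is Lipschitz and nonincreasing on $[0,\gamma_0]$.

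Let $\gamma\in(0,\gamma_0)$ be a point where $m$ is differentiable, and let $u$ be a top eigenvector of $H_\gamma$. The function $r\mapsto m(r)-u^\top H_ru/r$ is nonnegative and vanishes at $r=\gamma$. Thus $-m'(\gamma)=u^\top R_\gamma u/\gamma^2$. Since $g(H_\gamma)\succeq g(\gamma m(\gamma))\,uu^\top$,
$$\operatorname{tr}[\Theta_\gamma g(H_\gamma)]\ge\kappa(\gamma)\,g(\gamma m(\gamma))\,(-m'(\gamma)).$$

Write $J(\mu)=\kappa(\Gamma(\mu))g(\mu\Gamma(\mu))$. Whenever $m'(\gamma)<0$, we have $\Gamma(m(\gamma))=\gamma$. The substitution $\mu=m(\gamma)$ therefore gives
$$\int_0^{\gamma_0}\operatorname{tr}[\Theta_\gamma g(H_\gamma)]\,d\gamma\ge\int_{m(\gamma_0)}^{m(0)}J(\mu)\,d\mu.$$
For $\mu\le m(\gamma_0)$ we have $\Gamma(\mu)=\gamma_0$. As $\kappa(\gamma_0)/\gamma_0\le1/2$ when $\gamma_0\ge3/5$,
$$\int_{-\infty}^{m(\gamma_0)}J(\mu)\,d\mu=\frac{\kappa(\gamma_0)}{\gamma_0}\,G(\lambda_1(H_{\gamma_0}))\le\frac12\operatorname{tr}G(H_{\gamma_0}).$$
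Adding the last two displays proves the lemma. ∎

### A.4 Proof of Theorem 4.2

Take $s=x^2/2$ and $\gamma_0\ge3/5$. Set $c=10\beta$ for part (a), and $c=s+10\beta$ for part (b). On the event in question, there are a unit vector $u$ and a number $q>\sqrt{u^\top Qu}$ such that
$$u^\top Su=xq+s+c.$$
We show that $\mathcal E\ge\beta$ on this event. In (a) this will hold for all $\gamma_0$ close enough to 1, and in (b) for $\gamma_0=3/5$.

For $\gamma\in[0,\gamma_0]$, write
$$o=\frac\gamma{1-\gamma},\qquad w=qo-x,\qquad\mu_\gamma=u^\top Su-\frac{q^2o}2.$$
By (4), $m(\gamma)\ge\mu_\gamma$, so $\Gamma(\mu)\ge\gamma$ for all $\mu\le\mu_\gamma$. With $J$ as in Appendix A.3, this gives
$$J(\mu)\ge\kappa(\gamma)\,g(\gamma\mu)\qquad\text{for all }\mu\le\mu_\gamma.\tag{6}$$
Direct calculation gives
$$\gamma\mu_\gamma=s+c\gamma-(1-\gamma)\frac{w^2}2,\qquad\kappa(\gamma)=\frac{4o}{3(1+4o)}.\tag{7}$$

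**Case 1: $q\ge3x$.** Let $w$ range over $[-x,x]$. Then $o\le2/3$ and $\gamma\le2/5$. On $[0,2/5]$, concavity gives $\tanh5\gamma\ge2.4\gamma$, and
$$(1+2.4\gamma)^2(1-\gamma)-(1+3\gamma)=\gamma(0.8+0.96\gamma-5.76\gamma^2)\ge0.$$
Hence
$$4\phi(10\gamma)^2=(1+\tanh5\gamma)^2\ge\frac{1+3\gamma}{1-\gamma}=1+4o.$$
For $b\ge0\ge y$ we have $\phi(b+y)\ge2\phi(b)\phi(y)$, since this is equivalent to $(1-e^{-b})(e^{-y}-1)\ge0$. Using (7) and $c\ge10$,
$$g(\gamma\mu_\gamma)\ge\phi(10\gamma-w^2/2)^2-\phi(-s)^2\ge(1+4o)\big[\phi(-w^2/2)^2-\phi(-s)^2\big].$$
Insert this and (6) into Lemma 4.1. Since $|d\mu_\gamma|=(q/2)\,dw$ and $qo=x+w$,
$$\begin{aligned}\mathcal E&\ge\frac23\int_{-x}^x(x+w)\big[\phi(-w^2/2)^2-\phi(-s)^2\big]\,dw\\&\ge\frac{2x}3\Big[\int_{\mathbb R}\phi(-w^2/2)^2\,dw-\Big(2x+\frac1x\Big)e^{-x^2}\Big].\end{aligned}$$
The second step uses symmetry in $w$ and $\phi(y)\le e^y$.

For $y<0$ we have $\phi(y)^2=\sum_{k\ge1}(-1)^k(k-1)e^{ky}$. Abel summation gives
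$$\int_{\mathbb R}\phi(-w^2/2)^2\,dw=\sqrt{2\pi}\,\big[\eta(\tfrac12)-\eta(-\tfrac12)\big]>0.563.$$
Here $\eta$ is the Dirichlet eta function, with $\eta(\frac12)=0.60489\ldots$ and $\eta(-\frac12)=0.38010\ldots$. Also $(2x+1/x)e^{-x^2}<0.004$ for $x\ge2.7$. The bracket therefore exceeds $5/9$, and $\mathcal E\ge x/2.7\ge\beta$.

**Case 2: $q<3x$.** We first find $\gamma\in(1/4,\gamma_0]$ with
$$\gamma\mu_\gamma\ge s+10\beta\gamma.\tag{8}$$

- In (a), take $o=x/q>1/3$, so that $w=0$. Then (7) gives (8) for every $\gamma_0\ge\max\{\gamma,3/5\}$.
- In (b), take $o=\min\{x/q,1\}$, so that $1/4<\gamma\le1/2$. If $o=x/q$, then $w=0$ again. Otherwise $\gamma=1/2$ and $|w|\le x$, so $(1-\gamma)w^2/2\le s\gamma$. Since $c=s+10\beta$, (8) follows.

For $s\ge2.7^2/2$ and $b\ge0$, inequality (5) and $f(b)-\phi(b)\ge b-1$ give $G(s+b)\ge0.99b-1.01$. By Lemma 4.1, (6) and (8),
$$\mathcal E\ge\frac{\kappa(\gamma)}\gamma\,G(\gamma\mu_\gamma)\ge\frac{4(9.9\beta\gamma-1.01)}{3(1+3\gamma)}\ge\frac{16}{21}(2.475\beta-1.01)\ge\beta.$$
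The third step holds because the preceding fraction increases with $\gamma$ and $\gamma>1/4$.

**Conclusion.** For (a), let $\gamma_0\uparrow1$ along a sequence. On the event in question, $\liminf\mathcal E\ge\beta$. Fatou's lemma and Proposition 3.2 bound its probability by $de^{-s}/\beta$.

For (b), inequality (4) and $\psi_{\rm E}(3/5)<1/3$ give $\mathbb EH_{3/5}\succeq-\frac13\mathbb EQ$. By monotonicity of the trace exponential, Proposition 3.2 gives $\mathbb E\,\mathcal E\le d_*e^{-s}$. Markov's inequality completes the proof. ∎

### A.5 Proof of Proposition 5.2

(a) First let the $Y_i$ be diagonal with independent random signs, so that $Q=nI$. Testing the coordinate vectors and applying the central limit theorem gives $1-\Phi(K)^d\le\alpha$.

Next let $a=\log(d/(2\alpha))$ and $p=a/n$. Let the diagonal entries be independent, equal to $p$ with probability $1-p$ and to $p-1$ otherwise. The probability that some coordinate equals $p$ in all $n$ observations tends to
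$$1-(1-2\alpha/d)^d\ge1-e^{-2\alpha}>\alpha.$$
In that coordinate, $u^\top Su=a$ and $u^\top Qu=a^2/n\to0$. Hence $r\ge a$.

(b) Let $k=d-1$, and let $e_0,\dots,e_k$ be the standard basis. Take
$$X_i=\tfrac12I+\tfrac12\varepsilon_i\big(e_0e_{j_i}^\top+e_{j_i}e_0^\top\big),$$
with independent random signs $\varepsilon_i$ and independent indices $j_i$ uniform on $\{1,\dots,k\}$. Then $V=\frac14\operatorname{diag}(1,1/k,\dots,1/k)$ and $\widehat V\to V$. In distribution,
$$\sqrt n\,(\overline X-M)\to Z=\frac1{2\sqrt k}\begin{pmatrix}0&\xi^\top\\ \xi&0\end{pmatrix},\qquad\xi\sim N(0,I_k).$$
By the Schur complement criterion, $Z\preceq KV^{1/2}$ if and only if $\|\xi\|^2\le K^2\sqrt k$. The boundary of this event has probability zero, so the claimed limit follows.

(c) Let the $Y_i$ be the increments of a simple random walk, stopped at the first time $j$ at which it exceeds $K\sqrt j+r$. This time is finite almost surely by the law of the iterated logarithm. From then on, $Q=j$ and $S>K\sqrt Q+r$. ∎
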